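# Dynamic Causal Effects in a Finite Sample: the Remedy, the Limits, and the Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear local projection onto an observed shock converges to a convex average of marginal causal effects, however nonlinear the economy. In a finite sample this guarantee fails, and the mean of the estimator can have the wrong sign. For i.i.d. shocks with unknown distribution, we construct a local projection whose mean is exactly a convex average of marginal effects, under arbitrary nonlinearity, persistence, and time variation in the outcome. In stationary models it is first-order equivalent to least squares. We give a necessary and sufficient condition for any estimator with this property to exist. If the shock has a bounded density, the condition is that the sample contain at least $h+3$ observations, where $h$ is the horizon. With white-noise outcomes and Gaussian shocks, the unavoidable cost of the guarantee is of order $\log T$ out of $T$ observations.

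## 1 Introduction

Local projections are a standard way of measuring how an economy responds to a shock (Jordà, 2005). One reason to trust them is Proposition 1 of Kolesár and Plagborg-Møller (2025), henceforth KPM. It shows, under weak conditions, that the population regression of a future outcome on an observed shock averages the marginal effects of the shock with weights that are nonnegative and integrate to one. If all marginal effects are positive, so is the estimand.

This is a statement about a probability limit, as KPM stress. In a finite sample, least squares mixes the response at the horizon of interest with responses at other horizons, and gives the latter negative weight. Can the convex-average interpretation be made to hold at the sample size one actually has?

This paper shows that it can. The *remedy* is to center and scale the date-$t$ shock using only that shock and the shocks that arrive after its outcome has been recorded. The mean of the resulting estimator is exactly a convex average of marginal effects at the chosen horizon. We impose KPM's regularity conditions on the regression function, and we need neither stationarity nor ergodicity. KPM's identity is the limit of ours as the sample grows. In linear models with constant impulse responses the estimator is exactly unbiased, even with unit or explosive roots.

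In stationary models the estimator has the same first-order distribution as least squares. A refinement keeps the weights exactly convex and, for bounded shocks, makes the bias for KPM's own estimand exponentially small in the sample size. No estimator can do better than an exponential rate.

We then determine the *limits* of such guarantees, over all estimators, linear or not. An estimator with the exact property exists if and only if the reciprocal of the sample standard deviation of $T-h$ shocks has a finite mean. None exists if the shock variance may change from date to date in an unknown way. Finally, we compute the *price*. Our estimator satisfies a Gauss–Markov theorem, and at white noise every estimator with the exact property gives up at least $\log(T-h)$ observations.

The results require an observed i.i.d. shock. They do not cover recursive identification or vector autoregressions. The finite-sample guarantee concerns the mean of the estimator; confidence intervals remain asymptotic.

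**Literature.** The weighted-derivative interpretation of least squares, including its sample version, is due to Yitzhaki (1996). Rambachan and Shephard (2021) brought it to time series, and KPM weakened the regularity conditions. Later work treats state dependence (Winkler, 2026; David et al., 2026), semiparametric estimation (Gonçalves et al., 2026), and efficient choice of weights (Vianna, 2026). These results concern estimands or large-sample distributions. Herbst and Johannsen (2024) approximate and correct the leading bias of local projections in linear models, and Herbst and Johannsen (2025) discuss small-sample behavior in a nonlinear example. Bojinov and Shephard (2019) obtain exactly unbiased estimators of dynamic effects when assignment probabilities are known. We know of no earlier exact result under unrestricted dynamics when the shock distribution is unknown.

Several of our tools are borrowed. Demeaning with future or with past observations appears in Arellano and Bover (1995) and So and Shin (1999). Our regression adjustment has the augmented form of Robins, Rotnitzky, and Zhao (1994). The negative results use the polynomial and symmetrization arguments of Halmos (1946), and a linear tilting of the outcome distribution similar to that of Hansen (2022).

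**Outline.** Section 2 sets up the model and shows how least squares fails. Section 3 presents the estimator. Sections 4 and 5 give the existence results and the variance bounds. Section 6 concludes. Proofs are in the appendix.

## 2 Nonparametric framework for a finite sample

### 2.1 Model

We observe a scalar shock $X_t$, a scalar outcome $Y_t$, and possibly controls $W_t$, for $t=1,\dots,T$. There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $(X_t,Y_t)$ is $\mathcal F_t$-measurable, $W_t$ is $\mathcal F_{t-1}$-measurable, and

$$X_t\text{ is independent of }\mathcal F_{t-1},\qquad X_t\sim F. \tag{1}$$

The distribution $F$ is unknown, and $X,X'$ denote independent draws from it. The outcome may depend in any way on the date, on current and past shocks, and on unobservables.

Fix a horizon $h\ge0$, let $N=T-h\ge1$, and define

$$g_t(x)=E[Y_{t+h}\mid X_t=x],\qquad t=1,\dots,N.$$

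Suppose, as in KPM, that $Y_{t+h}=\psi_t(X_t,U_t)$, where $U_t$ collects the other determinants of the outcome and is independent of $X_t$. Then $g_t(x)=E[\psi_t(x,U_t)]$ is the average structural function, and $g_t'$ is the marginal causal effect.

### 2.2 Causal effects

Our regularity conditions are those of KPM. The distribution $F$ is concentrated on an interval $I$ and has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Each $Y_{t+h}$ is integrable, each $g_t$ is locally absolutely continuous on $I$, and

$$E[|g_t(X)|(1+|X|)]<\infty,\qquad \int_I\omega_X|g_t'|<\infty,\qquad\text{where }\ \omega_X(x)=\frac{\operatorname{Cov}(1\{X\ge x\},X)}{\sigma^2}. \tag{2}$$

We refer to these conditions jointly as (2). Under them, KPM (Proposition 1 and Section 6) show that $\omega_X$ is a hump-shaped probability density and that

$$\beta_t\equiv\frac{\operatorname{Cov}(g_t(X),X)}{\sigma^2}=\int_I\omega_X(x)g_t'(x)\,dx. \tag{3}$$

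We seek the same property for the mean of an estimator.

**Definition.** A measurable function $\hat\beta$ of $(X_t,Y_t)_{t\le T}$ is *exactly convex* on a class of shock distributions if the following holds. For each member of the class there are functions $w_1,\dots,w_N\ge0$ with $\sum_t\int w_t=1$ such that $\hat\beta$ is integrable and

$$E[\hat\beta]=\sum_{t=1}^N\int w_t(x)g_t'(x)\,dx \tag{4}$$

whenever (1) holds, the outcomes are bounded, and the $g_t$ are Lipschitz versions of the conditional means on $\mathbb R$.

The weights may not depend on the outcome process. Restricting the definition to bounded outcomes and Lipschitz $g_t$ strengthens our negative results. The positive results in Section 3 hold under (2).

**Example 1.** Least squares violates (4) even in a linear model. Let $Y_t=\sum_{j=0}^{t-1}\theta_jX_{t-j}+u_t$, with $(u_t)$ integrable and independent of the shocks, and put $\theta_j=0$ for $j<0$. Let $F$ have a bounded density and a finite mean, and let $N\ge3$. The slope from regressing $Y_{t+h}$ on $X_t$ and a constant is $\sum_tc_tY_{t+h}$, where $c_t=(X_t-\bar X)/\sum_{s\le N}(X_s-\bar X)^2$.

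Since $\sum_tc_t=0$ and $\sum_tc_tX_t=1$, exchangeability gives $E[c_t]=0$, $E[c_tX_t]=1/N$, and $E[c_tX_s]=-1/\{N(N-1)\}$ for distinct $s,t\le N$. These expectations exist by Lemma A.1(a). The mean of the slope is therefore

$$\theta_h-\frac1{N-1}\sum_{0<|j|<N}\Big(1-\frac{|j|}N\Big)\theta_{h+j}.$$

This is an exact counterpart of an approximation in Herbst and Johannsen (2024). If all responses are nonnegative, $\theta_h=0$, and $\theta_{h+1}>0$, the mean is negative at every such sample size. ∎

## 3 The remedy: forward local projections

### 3.1 Exactly convex weights

Example 1 fails because $X_t$ is compared with other shocks that also move $Y_{t+h}$. Shocks dated after $t+h$ cannot move it. We therefore form the pool

$$X_t,\ X_{t+h+1},\dots,X_T,$$

which has $n_t=N-t+1$ members. Let $\bar X_{(t)}$ be its mean and $S_{(t)}$ its sum of squared deviations from that mean, and put

$$A_t=\frac{n_t(X_t-\bar X_{(t)})}{S_{(t)}}.$$

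Choose constants $\kappa_t\ge0$ that sum to one. Let $b_t$ and $m_t$ be any integrable $\mathcal F_{t-1}$-measurable statistics. They serve as a preliminary slope and a forecast of the outcome, and both may be zero. The *forward local projection* is

$$\hat\beta_{\rm F}=\sum_{t:\,\kappa_t>0}\kappa_t\big\{b_t+A_t(Y_{t+h}-m_t-b_tX_t)\big\}. \tag{5}$$

For $A_t$ to have a mean, the shocks must not cluster too tightly. We assume that, for some $M$ and $\eta>0$,

$$P(|X-x|\le r)\le Mr^\eta\qquad\text{for all }x\in\mathbb R,\ r>0. \tag{6}$$

A bounded density gives $\eta=1$. Section 4 shows that (6) is necessary.

Throughout, $S_n=\sum_{i\le n}(X_i-\bar X)^2$ is the sum of squared deviations of $n$ independent draws from the shock distribution.

**Proposition 1.** *Assume (1), (2), and (6), and let $\kappa_t=0$ unless $\eta(n_t-1)>1$. Then $\hat\beta_{\rm F}$ is integrable and*

$$E[\hat\beta_{\rm F}]=\sum_t\kappa_t\int_I\omega_{n_t}(x)g_t'(x)\,dx,\qquad \omega_n(x)=E\bigg[\frac{\sum_{i\le n}1\{X_i\ge x\}(X_i-\bar X)}{S_n}\bigg].$$

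*For $\eta(n-1)>1$, the weight function $\omega_n$ has the following properties:*

*(i) It is nonnegative and integrates to one.*

*(ii) It depends only on $F$ and $n$.*

*(iii) It satisfies $\omega_n\le C\omega_X$, with $C$ depending only on $F$, and $\omega_n\to\omega_X$ pointwise as $n\to\infty$.*

With a bounded density the proposition applies as soon as $T\ge h+3$. Responses at other horizons receive no weight. The choice of $b_t$ and $m_t$ does not affect the mean, so they may come from a misspecified model fitted to past data. If $g_t'\equiv\theta_h$, the estimator is unbiased for $\theta_h$.

The weight $\omega_n$ is the expected value of KPM's estimated weight function in a sample of size $n$. By (iii) and dominated convergence, $\int\omega_ng_t'\to\int\omega_Xg_t'$, so we return to (3) in the limit. We do not claim that $\omega_n$ is hump-shaped.

**Proxies and discrete shocks.** If an effect is needed only up to scale, condition (6) can be dropped. Let $Z_t$ be a shock or proxy that is $\mathcal F_t$-measurable, identically distributed over time, and independent of $\mathcal F_{t-1}$. For $t<N$, let $\bar Z_t^+$ be its average over the dates after $t+h$. With finite second moments, independence gives

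$$E[(Z_t-\bar Z_t^+)(Y_{t+h}-m_t)]=\operatorname{Cov}(Z_t,Y_{t+h}).$$

This is the numerator of the estimand in KPM's Propositions 1 and 3.

### 3.2 Equivalence with least squares

Let $\hat\beta_{\rm LS}$ be the coefficient on $X_t$ in the least squares regression of $Y_{t+h}$ on $R_t=(X_t,W_t')'$. To mimic it, let $(b_t,\hat\gamma_t')'$ be the coefficient from regressing $Y_{s+h}$ on $R_s$ over $s\le t-h-1$. Set this vector to zero if it is undefined or if its norm exceeds $t$. Put $m_t=\hat\gamma_t'W_t$, and let $\kappa_t=1/N'$ for $t\le N'$, where $N'<N$ and $N'/T\to1$.

**Proposition 2.** *Maintain the assumptions of Proposition 1, with $h$ fixed. Suppose $(X_t,Y_t,W_t)$ is strictly stationary and ergodic with finite fourth moments, $W_t$ contains a constant, and $E[W_tW_t']$ is nonsingular. Let $e_t$ be the population residual from regressing $Y_{t+h}$ on $R_t$, and suppose*

$$\sup_nE\Big\|n^{-1/2}\sum_{t\le n}R_te_t\Big\|<\infty. \tag{7}$$

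*Then $\sqrt T(\hat\beta_{\rm F}-\hat\beta_{\rm LS})\to0$ in probability.*

Condition (7) holds if $R_te_t$ has absolutely summable autocovariances. The regression need not be correctly specified. Whenever the usual confidence intervals are asymptotically valid, they remain so when recentered at $\hat\beta_{\rm F}$.

### 3.3 Recovering the population weights

A researcher may prefer $\omega_X$ to $\omega_n$. The estimand (3) is the mean slope of $g_t$ between two independent shocks, with pairs weighted by their squared distance. The same fact underlies volume sampling for i.i.d. regression (Dereziński, Warmuth, and Hsu, 2022). We estimate the normalizing constant of this average by a truncated geometric series, and let $A_t$ supply the weight lost by truncation.

Reserve the last $J\ell$ shocks as $J\ge1$ blocks of length $\ell\ge2$. Define $A_t$, $n_t$, and $\kappa_t$ as if the sample ended at $T_0=T-J\ell$. Fix $K>0$ and let $v(x,x')=\min\{(x-x')^2/K^2,1\}$. Let $V_j$ be the average of $v$ over distinct pairs in block $j$, and let $Q_j=\prod_{i\le j}(1-V_i)$, with $Q_0=1$. Define $\tilde\beta$ by (5), with $A_t$ replaced by

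$$\Big(\sum_{j=0}^{J-1}Q_j\Big)B_t+Q_JA_t,\qquad B_t=\frac2{n_t-1}\sum_{s=t+h+1}^{T_0}\frac{X_t-X_s}{\max\{(X_t-X_s)^2,K^2\}}.$$

**Proposition 3.** *Maintain the assumptions of Proposition 1, and let $q=(1-E[v(X,X')])^J$.*

*(i) We have $E[\tilde\beta]=\sum_t\kappa_t\int\tilde\omega_tg_t'$. The $\tilde\omega_t$ are probability densities that do not depend on the outcome process, and*

$$\int|\tilde\omega_t-\omega_X|\le2q+\sigma^{-2}E\big[\{(X-X')^2-K^2\}_+\big].$$

*(ii) Suppose the support of $F$ has diameter at most $K$. Then $\tilde\omega_t=(1-q)\omega_X+q\,\omega_{n_t}$ and, with $C$ depending only on $F$,*

$$\Big|E[\tilde\beta]-\sum_t\kappa_t\beta_t\Big|\le Ce^{-2\sigma^2J/K^2}\sum_t\kappa_t\int\omega_X|g_t'|.$$

*If, in addition, the setting is that of Proposition 2, $\ell\to\infty$, and $J\ell=o(T)$, then $\sqrt T(\tilde\beta-\hat\beta_{\rm LS})\to0$ in probability.*

*(iii) Consider the stationary models in which $Y_t=X_{t-h}^3$ and the shock has density $(1-u+3ux^2)/2$ on $[-1,1]$, for $u\in[0,1]$. Every estimator based on $(X_t,Y_t)_{t\le T}$ that is integrable in these models has absolute bias at least $13^{-(T+h+2)}$ for the estimand (3) in one of them.*

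For bounded shocks and a stationary outcome, $\ell=2$ and $J=\lfloor T/4\rfloor$ give bias $O(e^{-cT})$ for some $c>0$. By (iii), only the constant in the exponent can be improved. Taking $\ell\approx\log T$ and $J\approx T/\log^2T$ gives a bias smaller than any power of $1/T$, with no first-order loss of precision. If $K$ is chosen too small, the weights change but remain exactly convex.

## 4 The limits: existence of exactly convex estimators

We now consider arbitrary estimators. The first step is to show that every exactly convex estimator has a linear component with the same structure as (5).

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ be bounded i.i.d. variables with mean zero and variance $\tau^2>0$, independent of $\mathbf X=(X_1,\dots,X_T)$. We call the outcome process $Y_t=\varepsilon_t$ *white noise*. For an estimator $\hat\beta$, define

$$a_t(\mathbf x)=\tau^{-2}E[\hat\beta(\mathbf x,\varepsilon)\,\varepsilon_{t+h}],$$

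and set $a_t(\mathbf x)=0$ where the expectation does not exist. This function does not depend on the shock distribution. In Lemma 1 and Proposition 5, we allow the distribution of $X_t$ in (1) to vary with $t$.

**Lemma 1.** *Let $\hat\beta$ be exactly convex on a class of shock distributions. For each member of the class, $a_t(\mathbf X)$ is integrable, and there is a function $r_t$ such that*

$$E[a_t(\mathbf X)\mid X_1,\dots,X_{t+h}]=r_t(X_t),\qquad E[r_t(X_t)\varphi(X_t)]=\int w_t\varphi'$$

*for all bounded Lipschitz $\varphi$.*

Thus $r_t$ can adapt to the shock distribution only through the shocks dated after $t+h$. Looking forward is forced by the requirement (4).

For any distribution $F_0$ on $\mathbb R$, let $\mathcal N(F_0)$ be the set of distributions $F$ with $1/2\le dF/dF_0\le2$. The researcher may know $F_0$. We use the convention $1/0=\infty$.

**Proposition 4.** *Let $p\ge1$. There is an estimator that is exactly convex on $\mathcal N(F_0)$ and has a finite $p$-th moment for all bounded outcome processes if and only if*

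$$E_{F_0}\big[S_{T-h}^{-p/2}\big]<\infty. \tag{8}$$

*In that case $A_1Y_{1+h}$ is such an estimator. In particular:*

*(i) The inequality $T>h+p+1$ is necessary. It is sufficient if $F_0$ has a bounded density.*

*(ii) Such an estimator exists for some $T$ if and only if $F_0$ satisfies (6) for some $M$ and $\eta>0$.*

Taking $p=1$ shows that the threshold $T\ge h+3$ is sharp. It also shows that a forward local projection is exactly convex whenever any estimator is. If the shock has an atom, exact convexity is impossible. By the last paragraph of Section 3.1, the obstacle is then the normalization of the weights and not their sign.

One might hope to keep independence and drop the common distribution. This is impossible even for Gaussian shocks with a known mean.

**Proposition 5.** *Let $0<\delta<1$. For no $T>h$ is there an estimator that is exactly convex on the class of independent shocks $X_t\sim N(0,\sigma_t^2)$ with $(\sigma_1,\dots,\sigma_T)\in(1-\delta,1+\delta)^T$.*

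Regimes with known, nonrandom dates cause no such difficulty. One restricts each pool to shocks from the same regime, and the proof of Proposition 1 is unchanged.

## 5 The price: a logarithmic number of observations

Proposition 2 shows that exact convexity costs nothing to first order. To find the remaining cost we evaluate variances at white noise, the classical benchmark for least squares. Let $H_N=\sum_{n\le N}1/n$.

**Proposition 6.** *Let $\hat\beta$ be exactly convex on $\mathcal N(F_0)$, where $F_0$ has variance $\sigma^2\in(0,\infty)$. Suppose the shocks have distribution $F_0$ and the outcome is white noise.*

*(i) If the total weights $\kappa_t=\int w_t$ are the same for all $F\in\mathcal N(F_0)$, then*

$$\operatorname{Var}(\hat\beta)\ge\tau^2\sum_{t:\,\kappa_t>0}\kappa_t^2\,n_t\,E[S_{n_t}^{-1}].$$

*When the bound is finite, the forward local projection with $b_t=m_t=0$ is exactly convex and attains it.*

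*(ii) Without any restriction on the weights,*

$$\operatorname{Var}(\hat\beta)\ge\frac{\tau^2}{\sigma^2(N-H_N)}.$$

Part (i) is a Gauss–Markov theorem. The competitors may be nonlinear, and they may weight shock sizes in any convex way.

For Gaussian shocks, $E[S_n^{-1}]=1/\{\sigma^2(n-3)\}$ when $n\ge4$. For $N\ge4$, the choice $\kappa_t\propto(1-3/n_t)_+$ gives

$$\operatorname{Var}(\hat\beta_{\rm F})=\frac{\tau^2}{\sigma^2(N-3H_N+5/2)}.$$

Least squares with an intercept has variance $\tau^2/\{\sigma^2(N-3)\}$. Up to an additive constant, exact convexity therefore costs between $\log N$ and $3\log N$ observations. At $N=200$, the standard deviation of $\hat\beta_{\rm F}$ exceeds that of least squares by about 3 percent in this benchmark.

## 6 Conclusion

With an observed i.i.d. shock, the causal interpretation of local projections need not rest on a large sample. Standardizing each shock against those that arrive after its outcome yields an estimator whose mean is a convex average of marginal effects. This construction succeeds whenever any construction does, and in stationary models it agrees with least squares to first order. We leave open what can be guaranteed when the shock must itself be estimated from a policy rule with feedback.

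## Appendix A: Proofs

The letter $C$ denotes a finite constant that may change between uses, and $\|\cdot\|_p$ is the $L^p$ norm.

### A.1 Auxiliary lemmas

For $n$ independent draws from $F$, let $A=n(X_1-\bar X)/S_n$ and $\alpha_n(x)=E[A\mid X_1=x]$. Let $\bar X^+$ and $s^2$ be the mean and variance of $X_2,\dots,X_n$, with divisor $k=n-1$, and let $D=X_1-\bar X^+$. Then $X_1-\bar X=kD/n$ and $S_n=ks^2+kD^2/n$. Hence

$$A=\frac D{s^2+D^2/n},\qquad\text{and also}\qquad|A|\le nS_n^{-1/2}. \tag{9}$$

**Lemma A.1.** *Assume (6).*

*(a) If $0<p<\eta(n-1)$, then $\sup_xE[S_n^{-p/2}\mid X_1=x]<\infty$.*

*(b) If $\sigma^2<\infty$, then $|\alpha_n(x)|\le C(1+|x-\mu|)$ for all $x$ and all $n$ with $\eta(n-1)>1$. Moreover, $\alpha_n(x)\to(x-\mu)/\sigma^2$.*

*Proof.* Since $2S_n\ge\max_j(X_j-X_1)^2$, we have $P(\sqrt{2S_n}\le r\mid X_1=x)\le(Mr^\eta)^{n-1}$. Integrating this tail bound proves (a).

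For (b), fix $j$ with $\eta(j-1)>8$. For $k\ge j$, the unbiased sample variance $ks^2/(k-1)$ is the average of the unbiased sample variances of all subsets of size $j$. Jensen's inequality and (a) give $\sup_{k\ge j}E[s^{-8}]<\infty$. Conditional on $X_1=x$, Hölder's inequality and (9) then give

$$\|A\|_{4/3}\le\|x-\bar X^+\|_2\,\|s^{-2}\|_4\le C(1+|x-\mu|).$$

This proves the bound for $k\ge j$. It also gives uniform integrability, so the limit follows from the strong law of large numbers. For the finitely many smaller $n$, use (a) and (9). ∎

**Lemma A.2.** *Let $(\zeta_t)$ be stationary, ergodic, and square integrable, with mean zero. Put $k_t=N-t$. Let $c_t$, $t\le N'<N$, be random variables, possibly depending on $T$, with $\|c_t\|_2\le Ck_t^{-1/2}$ and $\|c_{t+1}-c_t\|_2\le C/k_t$. Then $E|\sum_{t\le N'}c_t\zeta_t|=o(\sqrt T)$.*

*Proof.* Divide the dates into consecutive blocks of fixed length $L$. An incomplete last block contributes $O(L)$. Replacing each $c_t$ by its value at the start of its block changes the sum by $O(L\log T)$ in $L^1$.

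Let $\rho_L=\|L^{-1}\sum_{t\le L}\zeta_t\|_2$. By Cauchy–Schwarz within each block, the remaining sum has $L^1$ norm at most $C\rho_L\sum_tk_t^{-1/2}\le2C\rho_L\sqrt T$. The mean ergodic theorem gives $\rho_L\to0$ as $L\to\infty$. ∎

For a function $c(x_1;x_2,\dots,x_n)$, let $c_i(\mathbf x)$ be $1/n$ times the average of $c(x_i;\cdot)$ over all orderings of the other coordinates. For i.i.d. arguments,

$$E[c\,\varphi(X_1)]=E\sum_ic_i\varphi(X_i),\qquad E\sum_ic_i^2\le\frac{E[c^2]}n. \tag{10}$$

Let $\varphi_L(x)=\max\{-L,\min\{x,L\}\}$. The next lemma is a variant of the completeness of order statistics (Halmos, 1946).

**Lemma A.3.** *Let $c\in L^1(F_0^n)$.*

*(a) If $E_F[c]=0$ for all $F\in\mathcal N(F_0)$, then $\sum_ic_i=0$ almost surely.*

*(b) If $E_F[c\,\varphi_L(X_1)]\to\kappa$ as $L\to\infty$ for all $F\in\mathcal N(F_0)$, then $\sum_ic_iX_i=\kappa$ almost surely.*

*Proof.* For (b), let $f_L=\sum_ic_i\varphi_L(x_i)-\kappa$, a symmetric function. Take bounded Borel sets $G_1,\dots,G_n$ and $u\in[0,1/n]^n$. The function $\rho_u=1+\sum_ju_j1_{G_j}$ takes values in $[1,2]$, so it is proportional to $dF/dF_0$ for some $F\in\mathcal N(F_0)$. Hence, for every $u$,

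$$\int f_L(\mathbf x)\prod_i\rho_u(x_i)\,dF_0^n\to0.$$

The left side is a polynomial in $u$ of degree at most $n$, so all its coefficients tend to zero. The coefficient of $u_1\cdots u_n$ is $n!\int_{G_1\times\dots\times G_n}f_L\,dF_0^n$. On this rectangle, $f_L=\sum_ic_ix_i-\kappa$ for large $L$. That function therefore integrates to zero over every bounded rectangle, and so vanishes almost surely. For (a), repeat the argument with $f_L=\sum_ic_i$. ∎

### A.2 Proof of Proposition 1

Fix $t$ with $\kappa_t>0$, and write $n=n_t$.

*Step 1: reduction to one shock.* By (1), the shocks after $t+h$ are i.i.d. and independent of $\mathcal F_{t+h}$. Lemma A.1(a) and (9) give $E[|A_t|\mid\mathcal F_{t+h}]\le C$. So for every integrable $\mathcal F_{t+h}$-measurable $\zeta$, the product $A_t\zeta$ is integrable and

$$E[A_t\zeta]=E[\alpha_n(X_t)\zeta]. \tag{11}$$

*Step 2: symmetrization.* For any $\varphi\in L^1(F)$, exchangeability gives

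$$E[\alpha_n(X)\varphi(X)]=E\bigg[\frac{\sum_i(X_i-\bar X)\varphi(X_i)}{S_n}\bigg]=E\bigg[\frac{\sum_{i<j}(X_i-X_j)\{\varphi(X_i)-\varphi(X_j)\}}{\sum_{i<j}(X_i-X_j)^2}\bigg]. \tag{12}$$

In particular, $E[\alpha_n(X)]=0$ and $E[\alpha_n(X)X]=1$. Since $(b_t,m_t)$ is independent of $X_t$, (11) gives $E[A_tm_t]=0$ and $E[A_tb_tX_t]=E[b_t]$. The term in braces in (5) therefore has mean $E[\alpha_n(X)g_t(X)]$.

*Step 3: the weights.* Taking $\varphi=1\{\cdot\ge x\}$ in (12) shows that $\omega_n(x)=E[\alpha_n(X)1\{X\ge x\}]=E[\hat\omega(x)]$, where

$$\hat\omega(x)=\frac{\sum_{i<j}|X_i-X_j|\,1\{X_i\wedge X_j<x\le X_i\vee X_j\}}{\sum_{i<j}(X_i-X_j)^2}.$$

Each realization of $\hat\omega$ is a probability density. This proves (i) and (ii).

For $x\ge\mu$, Lemma A.1(b) gives $\omega_n(x)\le CE[(1+X-\mu)1\{X\ge x\}]$. Also,

$$\sigma^2\omega_X(x)=E[(X-\mu)1\{X\ge x\}]\ge P(X\ge x)\,E[X-\mu\mid X\ge\mu],$$

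and the last factor is positive. Thus $\omega_n(x)\le C\omega_X(x)$. For $x<\mu$, argue in the same way from $\omega_n(x)=-E[\alpha_n(X)1\{X<x\}]$. Pointwise convergence follows from Lemma A.1(b) and dominated convergence. This proves (iii).

*Step 4: integration.* For $\varphi=g_t$, absolute continuity shows that the last ratio in (12) equals $\int\hat\omega g_t'$. By (iii) and (2), $\int\omega_n|g_t'|<\infty$. Fubini's theorem gives $E[\alpha_n(X)g_t(X)]=\int\omega_ng_t'$. Multiply by $\kappa_t$ and sum. ∎

### A.3 Proof of Proposition 2

Let $\pi=(\beta,\gamma')'$ be the population coefficient and $\hat\pi_t=(b_t,\hat\gamma_t')'$. Put

$$\xi_t=(X_t-\mu)e_t,\qquad d_t=-(\hat\pi_t-\pi)'R_t,\qquad\hat e_t=e_t+d_t=Y_{t+h}-m_t-b_tX_t.$$

Both $e_t$ and $\xi_t$ have mean zero and finite variance. Sums run over $t\le N'$.

Because $X_t$ is independent of $W_t$, the first element of $E[R_tR_t']^{-1}R_t$ is $(X_t-\mu)/\sigma^2$. The ergodic theorem and (7) give

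$$\hat\beta_{\rm LS}-\beta=\frac1{N'\sigma^2}\sum_t\xi_t+o_p(T^{-1/2}). \tag{13}$$

Here we used that the $N-N'$ omitted terms sum to $O_p(\sqrt{N-N'})$, by stationarity and (7).

The ergodic theorem also gives $\hat\pi_t\to\pi$ almost surely. Replace $\hat\pi_t$ by $\pi$ whenever $\|\hat\pi_t-\pi\|>L$. This preserves $\mathcal F_{t-1}$-measurability, and for large $L$ it changes the sequence with arbitrarily small probability. We may therefore assume that $\hat\pi_t$ is uniformly bounded. Uniform integrability of $\|R_t\|^4$ then gives $\|d_t\|_4\to0$ and $\sup_t\|\hat e_t\|_4<\infty$.

Let $\mu+\delta_t$ and $s_t^2$ be the mean and variance of the $k_t=N-t$ shocks after $t+h$. Put

$$D_t=X_t-\mu-\delta_t,\qquad\bar s_t^2=\max\{s_t^2,\sigma^2/2\},\qquad c_t=\bar s_t^{-2}-\sigma^{-2}.$$

We have $\|\delta_t\|_4\le Ck_t^{-1/2}$ and $\delta_t-\delta_{t+1}=(X_{t+h+1}-\mu-\delta_{t+1})/k_t$. The average of $(X_s-\mu)^2$ over $s>t+h$ obeys the same updating formula, and $s_t^2$ is this average minus $\delta_t^2$. Since $c_t$ is a Lipschitz function of $s_t^2$ that vanishes at $\sigma^2$, both $\delta_t$ and $c_t$ satisfy the bounds in Lemma A.2.

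*Step 1.* We show that

$$\sum_t\{b_t-\beta+\sigma^{-2}D_t\hat e_t\}=\sigma^{-2}\sum_t\xi_t+o_p(\sqrt T). \tag{14}$$

After multiplication by $\sigma^2$, the difference between the two sums is

$$\sum_t\{\sigma^2(b_t-\beta)+(X_t-\mu)d_t\}-\sum_t\delta_td_t-\sum_t\delta_te_t.$$

The terms of the first sum are martingale differences whose $L^2$ norms tend to zero, so that sum is $o_p(\sqrt T)$. The second has $L^1$ norm at most $C\sum_tk_t^{-1/2}\|d_t\|_2=o(\sqrt T)$. Lemma A.2 handles the third.

*Step 2.* We show that

$$\sum_t(A_t-\sigma^{-2}D_t)\hat e_t=o_p(\sqrt T). \tag{15}$$

Let $A_t^*=D_t/(\bar s_t^2+D_t^2/n_t)$. By (9), $A_t=A_t^*$ unless $s_t^2<\sigma^2/2$. Apply the strong law to the shocks read backward from $T$. It shows that the probability that $s_t^2<\sigma^2/2$ for some $t$ with $k_t\ge k$ tends to zero as $k\to\infty$, uniformly in $T$. For fixed $k$, the terms with $k_t<k$ are $O_p(1)$, because the law of $(A_t,A_t^*)$ depends only on $k_t$. We may thus replace $A_t$ by $A_t^*$.

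Next,

$$|A_t^*-D_t/\bar s_t^2|=\frac{|D_t|^3}{n_t\bar s_t^2(\bar s_t^2+D_t^2/n_t)}\le Cn_t^{-1/2}D_t^2\min\{1,|D_t|n_t^{-1/2}\}.$$

The variables $D_t^4$ are uniformly integrable, so the right side has $L^2$ norm $o(n_t^{-1/2})$ as $n_t\to\infty$. Its total contribution to (15) is $o_p(\sqrt T)$. What remains is

$$\sum_tc_tD_t\hat e_t=\sum_tc_t\xi_t+\sum_tc_t(X_t-\mu)d_t-\sum_tc_t\delta_t\hat e_t.$$

Lemma A.2 handles the first sum. By Hölder's inequality, the second has $L^1$ norm at most $C\sum_tk_t^{-1/2}\|d_t\|_4=o(\sqrt T)$, and the third at most $C\sum_tk_t^{-1}=O(\log T)$.

Equations (13)–(15) prove the claim. ∎

### A.4 Proof of Proposition 3

*Part (i).* Write $\Delta=X-X'$ and $\bar v=E[v(X,X')]>0$. Define the probability density

$$\omega^K(x)=\frac1{\bar v}E\bigg[\frac{|\Delta|\,1\{X\wedge X'<x\le X\vee X'\}}{\max\{\Delta^2,K^2\}}\bigg].$$

Since $2\sigma^2\omega_X(x)=E[|\Delta|1\{X\wedge X'<x\le X\vee X'\}]$, we have $\omega_X\ge(1-\rho)\omega^K$, where

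$$\rho=1-\frac{K^2\bar v}{2\sigma^2}=\frac{E[(\Delta^2-K^2)_+]}{2\sigma^2}<1.$$

It follows that $\int\omega^K|g_t'|<\infty$ and $\int|\omega^K-\omega_X|\le2\rho$.

The variable $B_t$ is bounded. Conditioning as in (11) and symmetrizing in $(X,X')$ gives $E[B_tm_t]=0$, $E[B_tb_tX_t]=\bar vE[b_t]$, and

$$E[B_tY_{t+h}]=E\bigg[\frac{\Delta\{g_t(X)-g_t(X')\}}{\max\{\Delta^2,K^2\}}\bigg]=\bar v\int\omega^Kg_t'.$$

The reserved blocks are independent of each other and of $\mathcal F_{T_0}$. Hence $E[Q_J]=q$ and $E\sum_{j<J}Q_j=(1-q)/\bar v$. Combining these facts with the proof of Proposition 1, the terms in $b_t$ cancel, and the weights are $\tilde\omega_t=(1-q)\omega^K+q\,\omega_{n_t}$. Their $L^1$ distance from $\omega_X$ is at most $2q+2\rho$.

*Part (ii).* Now $\rho=0$, $\omega^K=\omega_X$, and $\bar v=2\sigma^2/K^2$. The bias bound follows from $q\le e^{-J\bar v}$ and Proposition 1(iii).

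For the equivalence, use the notation of Section A.3 with the sample ending at $T_0$. Let $\bar b$ be the average of $b_t$ and $\bar\xi$ the average of $\xi_t/\sigma^2$. By (14) and (15), the averages of $A_t\hat e_t$ and of $D_t\hat e_t/\sigma^2$ both equal $\bar\xi-(\bar b-\beta)+o_p(T^{-1/2})$. Also $B_t=\bar vD_t/\sigma^2$. Therefore

$$\tilde\beta-\beta=\bar\xi+(\Lambda-1)\{\bar\xi-(\bar b-\beta)\}+o_p(T^{-1/2}),\qquad\Lambda=\bar v\sum_{j<J}Q_j+Q_J,$$

where we used that the two terms of $\Lambda$ are nonnegative and $E[\Lambda]=1$.

Telescoping gives $\Lambda-1=\sum_{j=1}^J(\bar v-V_j)Q_{j-1}$. So $E|\Lambda-1|\le E|V_1-\bar v|/\bar v$, which tends to zero because $V_1$ is a bounded U-statistic and $\ell\to\infty$.

By (7), $\bar\xi=O_p(T^{-1/2})$. Almost surely, for all large $t$, $|b_t-\beta|\le Ct^{-1}\|\sum_{s<t-h}R_se_s\|$, and the right side has mean $O(t^{-1/2})$. Thus $\bar b-\beta=O_p(T^{-1/2})$. The claim now follows from (13).

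*Part (iii).* The estimand is

$$\beta(u)=\frac{E[X^4]}{E[X^2]}=\frac67-\frac9{7(5+4u)}.$$

The data are functions of $T+h$ independent shocks. The mean of any estimator is therefore a polynomial in $u$ of degree less than $d=T+h+1$. Take the $d$-th finite difference of the bias over the grid $0,1/d,\dots,1$. The polynomial drops out, and the absolute value of the difference is

$$\frac97\cdot\frac{d!\,(4/d)^d}{\prod_{j=0}^d(5+4j/d)}\ge\frac17\Big(\frac4{9e}\Big)^d.$$

It is also at most $2^d$ times the largest absolute bias on the grid. Since $9e/2<13$, that bias is at least $13^{-d}/7\ge13^{-(d+1)}$. ∎

### A.5 Proof of Lemma 1

Under white noise, $\hat\beta$ is integrable with mean zero. Hence $a_t(\mathbf X)$ is integrable.

Let $\Phi=\prod_{s\le t+h}\varphi_s(X_s)$, where here $\varphi_1,\dots,\varphi_{t+h}$ are arbitrary bounded Lipschitz functions. For small $\lambda>0$, multiply the white-noise law by the density $1+\lambda\Phi Y_{t+h}/\tau^2$. This changes only the conditional law of $Y_{t+h}$, which now depends on $X_1,\dots,X_{t+h}$ and has mean $\lambda\Phi$. So (1) still holds for the natural filtration.

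Under the new law, $g_s=0$ for $s\ne t$, and $g_t=\lambda\varphi_t\prod_{s\ne t}E[\varphi_s(X_s)]$. The mean of $\hat\beta$ is $\lambda E[a_t\Phi]$. Thus (4) gives

$$E[a_t\Phi]=\prod_{s\ne t}E[\varphi_s(X_s)]\int w_t\varphi_t'.$$

Put $r_t(X_t)=E[a_t\mid X_t]$. Taking $\varphi_s=1$ for $s\ne t$ proves the second identity. Independence then gives $E[\{a_t-r_t(X_t)\}\Phi]=0$ for every such product $\Phi$. These products determine finite signed measures on $\mathbb R^{t+h}$, which proves the first identity. ∎

### A.6 Proof of Proposition 4

*Sufficiency.* Under (8), inequality (9) gives $A_1\in L^p$ for all $F\in\mathcal N(F_0)$. For bounded outcomes and Lipschitz $g_1$, equations (11) and (12) and the Fubini argument in Section A.2 require nothing further. They give $E[A_1Y_{1+h}]=\int\omega_Ng_1'$, where $\omega_N$ is a probability density.

*Necessity.* Let

$$\bar a_t=E_{F_0}[a_t\mid X_t,X_{t+h+1},\dots,X_T],$$

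viewed as a function of $n_t$ arguments. Fix $F\in\mathcal N(F_0)$. By Lemma 1, integrating the coordinates of $a_t$ after $t+h$ against $F$ gives $r_{t,F}(x_t)$ for $F^{t+h}$-almost all $(x_1,\dots,x_{t+h})$. The densities of $F$ and $F_0$ with respect to each other are bounded. We may therefore integrate this identity against $F_0$ in the coordinates $s\le t+h$ with $s\ne t$. This yields

$$E_F[\bar a_t\,\varphi(X_t)]=\int w_{t,F}\,\varphi'\qquad\text{for all }F\in\mathcal N(F_0)\text{ and bounded Lipschitz }\varphi. \tag{16}$$

Define $c(x_1;x_2,\dots,x_N)=\sum_t\bar a_t(x_1;x_2,\dots,x_{n_t})$. By (16), $E_F[c]=0$ and $E_F[c\,\varphi_L(X_1)]=\sum_t\int_{-L}^Lw_{t,F}\to1$. Lemma A.3 gives, almost surely,

$$1=\sum_ic_i(X_i-\bar X)\le S_N^{1/2}\sum_i|c_i|.$$

If $\hat\beta\in L^p$ under $F_0$ and white noise, Jensen's inequality puts $a_t$, $\bar a_t$, and $c_i$ in $L^p$. This proves (8).

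*Part (i).* Sufficiency is Lemma A.1(a) with $\eta=1$. For necessity, take $r\le1$ and partition a fixed bounded interval of probability at least $1/2$ into at most $C/r$ cells of length at most $r$. By Jensen's inequality, all $N$ draws lie in a common cell with probability at least $r^{N-1}/C$. On this event $S_N\le Nr^2$. Hence (8) fails if $p\ge N-1$.

*Part (ii).* Sufficiency again follows from Lemma A.1(a). Conversely, (8) and Markov's inequality give

$$P(|X-x|\le r)^N\le P(S_N\le Nr^2)\le\sqrt N\,r\,E[S_N^{-1/2}].$$

This is (6) with $\eta=1/N$. ∎

### A.7 Proof of Proposition 5

Suppose such an estimator exists, and write $\kappa_t=\int w_t$. All laws in the class have the same null sets. By Lemma 1, $r_t$ is obtained by integrating the fixed function $a_t$ over the shocks after $t+h$. Up to null sets, it therefore depends only on $(\sigma_s)_{s>t+h}$.

In particular, $r_t$ remains integrable when $\sigma_t$ is slightly increased, so $E|X_tr_t(X_t)|<\infty$. Applying Lemma 1 to $\varphi_L$ and letting $L\to\infty$ gives $\kappa_t=E[X_tr_t(X_t)]$. Thus $\kappa_t$ does not depend on $\sigma_s$ for $s<t$.

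We show by induction that every $\kappa_t$ vanishes identically. Suppose this holds for all earlier dates. Then $\kappa_t=1-\sum_{s>t}\kappa_s$, which does not depend on $\sigma_t$. Fix the other variances. The statistic $X_t^2$ is complete as $\sigma_t$ ranges over an open interval, by uniqueness of Laplace transforms. So the even part of $xr_t(x)$ is constant:

$$\tfrac12x\{r_t(x)-r_t(-x)\}=\kappa_t\quad\text{for almost all }x.$$

Since $r_t$ is integrable near zero and $1/x$ is not, $\kappa_t=0$. This completes the induction and contradicts $\sum_t\kappa_t=1$. ∎

### A.8 Proof of Proposition 6

We may assume $\operatorname{Var}(\hat\beta)<\infty$. Under white noise, the variables $a_t(\mathbf X)\varepsilon_{t+h}$ are orthogonal and have mean zero, and $E[\hat\beta\,a_t\varepsilon_{t+h}]=\tau^2E[a_t^2]$. The inequalities of Bessel and Jensen give

$$\operatorname{Var}(\hat\beta)\ge\tau^2\sum_tE[a_t^2]\ge\tau^2\sum_tE[\bar a_t^2]. \tag{17}$$

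Fix $t$, and take $c=\bar a_t$ and $n=n_t$. By (16) and Lemma A.3(a), $\sum_ic_i=0$.

*Part (i).* Lemma A.3(b) gives $\sum_ic_i(X_i-\bar X)=\kappa_t$. If $\kappa_t>0$, Cauchy–Schwarz yields $\sum_ic_i^2\ge\kappa_t^2/S_n$. By (10), $E[\bar a_t^2]\ge\kappa_t^2nE[S_n^{-1}]$, and (17) proves the bound.

Exchangeability gives $E[A_t^2]=n_tE[S_{n_t}^{-1}]$. So $\sum_t\kappa_tA_tY_{t+h}$ attains the bound when it is finite. This estimator is exactly convex by the sufficiency argument in Section A.6, applied to each date.

*Part (ii).* Let $\kappa_t=\int w_{t,F_0}$. Taking $\varphi=\varphi_L$ in (16) and letting $L\to\infty$ gives $\kappa_t=E\sum_ic_i(X_i-\bar X)$. By Cauchy–Schwarz and (10),

$$\kappa_t^2\le E[S_n]\,E\sum_ic_i^2\le\sigma^2(1-1/n_t)E[\bar a_t^2].$$

As $t$ varies, $n_t$ runs through $1,\dots,N$. A second application of Cauchy–Schwarz gives

$$1=\Big(\sum_t\kappa_t\Big)^2\le\sigma^2(N-H_N)\sum_tE[\bar a_t^2].$$

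Combining this with (17) completes the proof. ∎
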